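\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\supp}{support}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Five Candidates Suffice for Bi-Criteria\\ Metric Distortion Below 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In bi-criteria metric distortion, a committee is chosen from the voters' rankings, each voter pays the distance to her closest committee member, and the total is compared to the cost of the best single candidate. \citet{Pet26} showed that $\alpha$-undominated committees have distortion at most $\frac{1+\alpha}{1-\alpha}$, which gives $2.7384$ for five candidates. We improve the known upper bound for every committee size $k \ge 2$. First, we show that two, three, four, and five candidates always suffice for distortion $2.95$, $2.49$, $2.16$, and $1.99$, respectively. Reaching distortion $2$ with four candidates would imply that Condorcet winning sets of size four always exist, which is not known. Secondly, for $k \ge 9$ we achieve distortion $1 + 2\beta_k + 5\beta_k^3$, where $\beta_k = \mathcal{O}(1/k)$ is the best known guarantee for undominated committees of size $k$. Any bound below $1+2\beta_k$ would improve that guarantee.
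\end{abstract}

\section{Introduction}
This note shows that small committees can achieve almost the best metric distortion one could hope for without making progress on undominated committees.

In metric distortion, voters and candidates are points of an unknown metric space, and a voting rule sees only how each voter orders the candidates by distance. The rule is evaluated by the worst-case ratio between the voters' total distance to its winner and their total distance to the best candidate. For deterministic rules the optimal ratio is $3$ \citep{ABE18,GHS20}. Randomized rules can beat $3$ \citep{CRWW24}, but not $2.112$ \citep{CR22}. \citet{BCC26} proposed a bi-criteria version of the problem, in which the rule picks $k$ candidates, every voter uses the closest one, and the benchmark is still a single candidate. They left open whether a constant $k$ suffices to beat $3$.

\citet{Pet26} answered this question using $\alpha$-undominated committees, that is, committees for which no outsider is ranked above all members by more than an $\alpha$ fraction of the voters. The case $\alpha = \frac12$ gives the Condorcet winning sets of \citet{ELS15}. Following \citet{JMW20} and \citet{CLR25}, \citet{SNL26} proved the best known existence result: there is always a $\beta_k$-undominated committee of size at most $k$, for an explicit sequence with $\beta_5 \approx 0.465$ and $\beta_k = \mathcal{O}(1/k)$. Peters showed that an $\alpha$-undominated committee has distortion at most $\frac{1+\alpha}{1-\alpha}$. This gives distortion below $3$ from five candidates on, and below $2$ from nine candidates on. For two, three, or four candidates, the best published bound we know of follows from the two-candidate lotteries of \citet{SS26}. It is $3-\eps_*$ for an extremely small constant $\eps_*>0$.

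Peters also proved a converse: a committee with distortion at most $1+2\alpha$ is $\alpha$-undominated. Thus, $1+2\beta_k$ is a barrier for the distortion, which can only be passed by improving the result of \citet{SNL26}. This barrier is far from the known upper bounds. For $k=5$, for instance, the two values are $1.93$ and $2.74$.

\subsection{Our Contribution}
We close most of this gap for every $k \ge 3$, and a part of it for $k=2$. Our bounds hold for deterministic committees in arbitrary metric spaces. For small $k$ they are as follows.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
committee size $k$ & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
\midrule
previous bound & $3-\eps_*$ & $3-\eps_*$ & $3-\eps_*$ & 2.74 & 2.44 & 2.23 & 2.08\\
this note & \textbf{2.95} & \textbf{2.49} & \textbf{2.16} & \textbf{1.99} & \textbf{1.88} & \textbf{1.79} & \textbf{1.72}\\
barrier $1+2\beta_k$ (rounded) & 2.50 & 2.23 & 2.06 & 1.93 & 1.84 & 1.76 & 1.70\\
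\bottomrule
\end{tabular}
\end{center}
In particular, three candidates already beat the previous guarantee for five. Moreover, five candidates achieve distortion below $2$, which strengthens the theorem that Condorcet winning sets of size five exist.

Secondly, for all $k \ge 9$ we obtain distortion $1+2\beta_k+5\beta_k^3$. This removes the quadratic term from the previous bound $\frac{1+\beta_k}{1-\beta_k} = 1+2\beta_k+2\beta_k^2+\cdots$ and is within $\mathcal{O}(k^{-3})$ of the barrier. We do not improve $\beta_k$ itself, and we do not claim that our bounds are tight.

\section{Model and Notation}
An election instance consists of voters $N = \{1,\dots,n\}$, a finite set of candidates $C$, and a strict ranking $\succ_i$ of $C$ for each $i \in N$. We write $c \succeq_i c'$ if $c \succ_i c'$ or $c=c'$. For $I,W \subseteq C$ we write $I \succ_i W$ if $i$ ranks each member of $I$ above each member of $W$, and we omit the braces around singletons.

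\paragraph{Metric Distortion.}
A pseudo-metric $d$ on $N \cup C$ is \emph{compatible} with the instance if $c \succ_i c'$ implies $d(i,c) \le d(i,c')$. For a non-empty committee $W \subseteq C$ let $d(i,W) = \min_{c \in W} d(i,c)$. The \emph{distortion} $\dist(W)$ is the infimum of all $D$ such that
\(
\sum_{i \in N} d(i,W) \le D \sum_{i \in N} d(i,o)
\)
for every compatible $d$ and every $o \in C$. We denote by $D_k$ the smallest number such that every instance has a committee of size at most $k$ with distortion at most $D_k$.

\paragraph{Undominated Committees.}
A committee $W$ is \emph{$\alpha$-undominated} if for every $o \notin W$ at most $\alpha n$ voters $i$ satisfy $o \succ_i W$. Define $\beta_0 = 1$ and
\begin{equation}\label{eq:beta}
\beta_k = \min_{1 \le \ell \le k}\ \min_{x \in [0,1]} \left( x + (1-x)^\ell \beta_{k-\ell} \right).
\end{equation}
Taking $\ell=1$ and $x=0$ shows that this sequence is non-increasing. We use the result of \citet{SNL26}, in the form presented by \citet[Section~3]{CRW26}, that every instance has a $\beta_k$-undominated committee of size at most $k$. The recurrence gives $\beta_k = \mathcal{O}(1/k)$ and is the source of their bound of roughly $4.91/k$. The existence result also holds for voters with non-negative real weights: rational weights can be simulated by copying voters, and real weights follow by taking a limit, as there are only finitely many committees.

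\section{Main Results}
Our starting point is the following two-sided relation between the two notions.

\begin{theorem}[{\citealp[Corollary~3 and Theorem~6]{Pet26}}]\label{thm:peters}
Let $\alpha \in (0,1)$ and let $W \subseteq C$ be non-empty. If $W$ is $\alpha$-undominated, then $\dist(W) \le \frac{1+\alpha}{1-\alpha}$. If $\dist(W) \le 1+2\alpha$, then $W$ is $\alpha$-undominated.
\end{theorem}
(The second part is stated there with a strict inequality, from which this form follows by continuity.) The first part gives $D_k \le \frac{1+\beta_k}{1-\beta_k}$. We prove the following stronger bounds.

\begin{theorem}\label{thm:main}
We have $D_2 \le 2.95$, $D_3 \le 2.49$, $D_4 \le 2.16$, $D_5 \le 1.99$, $D_6 \le 1.88$, $D_7 \le 1.79$, and $D_8 \le 1.72$. For every $k \ge 9$,
\[
D_k \le 1 + 2\beta_k + 5\beta_k^3 .
\]
\end{theorem}
Since $\frac{1+\beta}{1-\beta} = 1+2\beta+\frac{2\beta^2}{1-\beta} \ge 1+2\beta+8\beta^3$ for $\beta \in (0,1)$, the last bound is a strict improvement for every $k \ge 9$.

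The proof follows the outline of \citet{SNL26}: a fixed point assigns thresholds to the voters, and one then looks for few candidates meeting most thresholds. We change both steps. Our fixed point gives a bonus to an outside candidate for each voter who might be located close to it. This makes the thresholds harder to meet. However, we show that a large average bonus also lets one candidate stand in for many others, and we use this to win back most of the loss.

\paragraph{An Ordinal Criterion.}
A \emph{challenge} is a pair $J = (o_J,T_J)$ of a candidate $o_J$ and a possibly empty set of voters $T_J$. We associate with it the set
\[
I_J \coloneqq \{o_J\} \cup \{c \in C \mid c \succ_i o_J \text{ for some } i \in T_J\}.
\]
If the voters in $T_J$ are close to $o_J$, then so are all candidates in $I_J$. The next lemma is a committee version of the level-set argument of \citet{CR22} and \citet{CRWW24}.

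\begin{lemma}\label{lem:criterion}
Let $\lambda>0$ and let $W \subseteq C$ be non-empty. Suppose that for every challenge $J$ with $I_J \cap W = \emptyset$, at most $\lambda(n-|T_J|)$ voters $i$ satisfy $I_J \succ_i W$. Then $\dist(W) \le 1+2\lambda$.
\end{lemma}
\begin{proof}
Fix a compatible $d$ and a candidate $o$. For $t \ge 0$ let $T_t = \{j \in N \mid 2d(j,o) \le t\}$ and $I_t = I_{(o,T_t)}$. If $c \succ_j o$ for some $j \in T_t$, then $d(c,o) \le d(c,j)+d(j,o) \le t$. So all of $I_t$ is within distance $t$ of $o$. Now suppose that $d(i,W) - d(i,o) > t$. Then every $c \in I_t$ satisfies $d(i,c) \le d(i,o)+t < d(i,W)$, and hence $I_t \cap W = \emptyset$ and $I_t \succ_i W$. There are therefore at most $\lambda(n-|T_t|)$ such voters $i$. Integrating over $t$ gives
\[
\sum_{i \in N} \bigl(d(i,W)-d(i,o)\bigr) \le \lambda \int_0^\infty (n-|T_t|)\,dt = 2\lambda \sum_{j \in N} d(j,o). \qedhere
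\]
\end{proof}

\paragraph{Choosing Thresholds.}
From now on we fix an instance and parameters with $0<\lambda^2<a<\lambda<1$. Let $\bot$ be a dummy that every voter ranks below all candidates. A \emph{type} is a pair $(i,\theta)$ of a voter $i$ and a threshold $\theta \in C \cup \{\bot\}$. We say that
\begin{itemize}
\item a candidate $c$ \emph{covers} $(i,\theta)$ if $c \succeq_i \theta$;
\item a challenge $J$ \emph{serves} $(i,\theta)$ if every member of $I_J$ covers it;
\item a challenge $J$ \emph{beats} $(i,\theta)$ if $I_J \succ_i \theta$.
\end{itemize}
Let $S_J$ be the set of types beaten by $J$.

\begin{lemma}\label{lem:fixed}
There is a distribution $\pi$ on types, in which the types of each voter have total mass $1/n$, and a distribution $\mu$ on challenges with the following properties. Each $J \in \supp(\mu)$ has a set $R_J$ of types of voters in $T_J$, and with $\eps_J \coloneqq \pi(R_J)$ and $\beps \coloneqq \E_{J \sim \mu}[\eps_J]$:
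\begin{enumerate}
\item[(a)] every challenge $J$ with $|T_J| \le \lambda n$ satisfies $\pi(S_J) \le a - \lambda |T_J|/n$;
\item[(b)] every type in $\supp(\pi)$ is served by challenges of total $\mu$-mass at least $b \coloneqq a-\lambda\beps$;
\item[(c)] every $J \in \supp(\mu)$ satisfies $\eps_J \le a$, and $o_J$ covers types of total $\pi$-mass at least $\max\{\eps_J,\, a-\lambda\eps_J\} \ge \frac{a}{1+\lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal{J}$ be the set of challenges with $|T_J| \le \lambda n$. Given weights $y \in [0,2]^{\mathcal{J}}$, call a type $(i,\theta)$ \emph{admissible} if the challenges beating it have total weight at most $1$ and, unless $\theta=\bot$, the challenges serving it have total weight at least $1$. Every voter $i$ has an admissible type. Indeed, if the total weight is below $1$, then $(i,\bot)$ is admissible. Otherwise we can take her favorite $\theta \in C$ among those for which $(i,\theta)$ is served by weight at least $1$.

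Consider the compact convex set of pairs $(y,\pi)$, where $\pi$ is a distribution on types giving each voter mass $1/n$. Map $(y,\pi)$ to the set of all pairs $(y',\pi')$ such that $\pi'$ is supported on types that are admissible for $y$, and $y'$ maximizes
\[
\sum_{J \in \mathcal{J}} y'_J \bigl(\pi(S_J) + \lambda |T_J|/n - a\bigr).
\]
This correspondence has non-empty convex values. Its graph is closed, since admissibility is a closed condition on $y$ and the objective is continuous. By Kakutani's theorem it has a fixed point $(y,\pi)$. In the following we only consider types in $\supp(\pi)$, all of which are admissible.

If some $J \in \mathcal{J}$ violated (a), then $y_J = 2$, so $J$ would beat no admissible type. But then $\pi(S_J) = 0 < a-\lambda^2 \le a - \lambda|T_J|/n$, a contradiction. Hence (a) holds, and it holds with equality whenever $y_J>0$. Further, $Y \coloneqq \sum_J y_J \ge 1$. Otherwise all thresholds would be $\bot$, giving $\pi(S_J) = 1$ for all $J$. We set $\mu = y/Y$, so that every type is served by $\mu$-mass at least $1/Y$.

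Fix $J \in \supp(\mu)$. We split the types $(i,\theta)$ with $i \in T_J$ into the set $R_J$ of those with $o_J \succ_i \theta$ and the set $E_J$ of those with $\theta \succeq_i o_J$. Applying (a) to the challenge $(o_J,\emptyset)$ gives $\eps_J \le a$. Since $E_J$ is disjoint from $S_J$,
\begin{equation}\label{eq:size}
\pi(S_J \cup E_J) = a - \lambda\bigl(\eps_J + \pi(E_J)\bigr) + \pi(E_J) \ge a - \lambda \eps_J .
\end{equation}
We claim that every type in $E_J$ is served by $J$, and that it is served by total weight exactly $1$. As $\pi(S_J) \ge a-\lambda^2>0$, the challenge $J$ beats some type. All challenges in $\mathcal{F} = \{J' \in \mathcal{J} \mid I_{J'} \subseteq I_J\}$ beat that type as well, so $\mathcal{F}$ has weight at most $1$. On the other hand, every candidate covering a given type in $E_J$ lies in $I_J$. So the challenges serving this type belong to $\mathcal{F}$, and by admissibility they have weight at least $1$. Their weight is thus exactly $1$, and they include every member of $\mathcal{F}$ with positive weight, in particular $J$. This proves the claim.

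By the claim, $o_J$ covers $S_J \cup E_J$. It also covers $R_J$, so (c) follows from \eqref{eq:size}. Finally, for each type $\omega$, the challenges $J \in \supp(\mu)$ with $\omega \in S_J \cup E_J$ have total weight at most $1$. This follows from the claim if $\omega$ lies in some $E_J$, and from admissibility otherwise. Averaging over $\omega \sim \pi$ and using \eqref{eq:size} gives $1 \ge Y(a-\lambda\beps)$, which proves (b).
\end{proof}

We fix $\pi$ and $\mu$ as in Lemma~\ref{lem:fixed} and continue to ignore types outside $\supp(\pi)$. It remains to cover most of the types with few candidates. Any spare seats are used on the uncovered types, as in the recursion of \citet{JMW20}.

\begin{lemma}\label{lem:reduce}
Let $1 \le \ell \le k$. Suppose that a non-empty set $W_1$ of at most $\ell$ candidates leaves types of total mass at most $\rho$ uncovered, where $a + \beta_{k-\ell}\,\rho \le \lambda$. Then some committee of size at most $k$ has distortion at most $1+2\lambda$.
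\end{lemma}
\begin{proof}
Weight each voter by the mass of her uncovered types, and let $W_2$ be a $\beta_{k-\ell}$-undominated committee of size at most $k-\ell$ for these weights. (If $\ell = k$ or all weights are zero, take $W_2=\emptyset$.) Let $W = W_1 \cup W_2$, and let $J$ be a challenge with $I_J \cap W = \emptyset$.

Consider a voter $i$ with $I_J \succ_i W$. Each of her types that is covered by $W_1$ lies in $S_J$, and she also satisfies $o_J \succ_i W_2$. If $|T_J| \le \lambda n$, the fraction of such voters is therefore at most
\[
\pi(S_J) + \beta_{k-\ell}\,\rho \le a - \lambda|T_J|/n + \beta_{k-\ell}\,\rho \le \lambda\bigl(1-|T_J|/n\bigr).
\]
Applying this bound to $(o_J,\emptyset)$ shows that at most $\lambda n$ voters satisfy $o_J \succ_i W$. Since $I_J \cap W = \emptyset$, all voters in $T_J$ are among them. So $|T_J| \le \lambda n$ always holds, and Lemma~\ref{lem:criterion} applies.
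\end{proof}

\paragraph{Covering the Types.}
Sampling $\ell$ challenges independently from $\mu$ gives $\rho = (1-b)^\ell$, which is too weak when $\beps$ is large. To do better, say that a candidate $c$ \emph{hits} $J$ if $c \in I_J$. We use three facts.
\begin{enumerate}
\item[(F1)] If $c$ hits $J$, then $c$ covers every type served by $J$. Hence, uncovered types are served only by challenges that have not been hit.
\item[(F2)] For a type $\omega=(i,\theta)$, the top choice of $i$ hits every $J \in \supp(\mu)$ with $\omega \in R_J$.
\item[(F3)] Every non-empty $Z \subseteq \supp(\mu)$ contains a challenge $J^*$ such that $o_{J^*}$ hits challenges of total $\mu$-mass at least $\sum_{J \in Z} \mu(J)\eps_J$.
\end{enumerate}
The first two are immediate. For (F3), averaging over $\omega \sim \pi$ gives a type $\omega=(i,\theta)$ with $\mu(\{J \in Z \mid \omega \in R_J\}) \ge \sum_{J \in Z}\mu(J)\eps_J$. The favorite candidate of $i$ in $\{o_J \mid J \in Z\}$ hits all of these challenges.

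By (F1), discarding the challenges that have been hit raises the probability that the next sample covers an uncovered type. The next lemma quantifies this gain.

\begin{lemma}\label{lem:cover}
Let $\ell \ge 3$, $\gamma = \frac{\lambda-a}{1-a}$, and $\kappa = \frac{2(\ell-3)}{3}$. If $\eta \in (0,a)$ satisfies
\begin{equation}\label{eq:cond}
(\gamma+\kappa\eta)^2 \le 2(\ell-2)\,\eta\left(1-\frac{\eta}{a}\right),
\end{equation}
then some non-empty set of at most $\ell$ candidates leaves uncovered a mass of at most
\[
\rho = \left(1-\frac{a}{1+\lambda}\right)(1-a+\eta)^{\ell-1}.
\]
\end{lemma}
\begin{proof}
Choose the first candidate by (F3) with $Z = \supp(\mu)$. It hits $\mu$-mass at least $\beps$, and by Lemma~\ref{lem:fixed}(c) the set $U_0$ of types it leaves uncovered has $\pi(U_0) \le 1-\frac{a}{1+\lambda}$. Remove a mass of exactly $\beps$ from the challenges it hits, and rescale $\mu$ by $\frac{1}{1-\beps}$ to obtain a distribution $\nu$. Let $w = \frac{(1-a)\beps}{1-\beps}$. As all $\eps_J \le a$, we have $0 \le w \le a$ and $\E_{J \sim \nu}[\eps_J] \ge w$. By (F1), each type in $U_0$ is served by $\nu$-mass at least
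\[
p \coloneqq \frac{a-\lambda\beps}{1-\beps} = a-\gamma w > 0.
\]

We add $r = \ell-1$ further candidates at random. After $j$ of these steps, let $U_j$ be the set of uncovered types, let $A_j \subseteq \supp(\nu)$ be the set of challenges hit by none of the $j$ random candidates, and let $M_j = \nu(A_j)$. If $U_j$ is empty for some outcome, we are done, so we assume that this never happens. In particular, $M_j \ge p$. In the next step we draw $J \in A_j$ with probability $\nu(J)/M_j$. If $\eps_J = 0$, we add $o_J$. Otherwise we draw $\omega \in R_J$ with probability $\pi(\omega)/\eps_J$ and add the top choice of its voter. In both cases the new candidate hits $J$. Writing $\E_j$ for the expectation conditioned on the first $j$ steps, we get
\begin{equation}\label{eq:step}
0 < \E_j[\pi(U_{j+1})] \le \left(1-\frac{p}{M_j}\right)\pi(U_j).
\end{equation}

Next, we show that $M_j$ decreases quickly. Let $X_j = w - a(1-M_j)$, and let $\delta(\omega) = \nu(\{J \in A_j \mid \omega \in R_J\})$. Since all $\eps_J \le a$,
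\[
\sum_\omega \pi(\omega)\delta(\omega) = \sum_{J \in A_j}\nu(J)\eps_J \ge X_j^+ \coloneqq \max\{X_j,0\}.
\]
Type $\omega$ is drawn with probability at least $\pi(\omega)\delta(\omega)/(aM_j)$, and in this case $M_j-M_{j+1} \ge \delta(\omega)$ by (F2). By the Cauchy--Schwarz inequality,
\[
\E_j[X_j - X_{j+1}] = a\,\E_j[M_j-M_{j+1}] \ge \frac{1}{M_j}\sum_\omega \pi(\omega)\delta(\omega)^2 \ge \frac{(X_j^+)^2}{M_j}.
\]
Moreover, $M_j \le 1-a(1-M_j) = 1-w+X_j$. Thus $\E_j[X_{j+1}] \le \psi(X_j)$, where $\psi(x) = x$ for $x \le 0$ and $\psi(x) = \frac{(1-w)x}{1-w+x}$ for $x \ge 0$. The function $\psi$ is increasing and concave, and $X_0 = w$. By Jensen's inequality, $\E[X_j]$ is therefore at most the $j$-th iterate of $\psi$ at $w$, which is $\frac{(1-w)w}{1+(j-1)w}$. Equivalently,
\[
a\bigl(1-\E[M_j]\bigr) \ge \frac{jw^2}{1+(j-1)w}.
\]
Let $\bar M = \frac1r\sum_{j=0}^{r-1}\E[M_j]$. With all sums ranging over $0 \le j \le r-1$, Cauchy--Schwarz gives
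\[
a(1-\bar M) \ge \frac{w^2}{r}\cdot\frac{\bigl(\sum_j j\bigr)^2}{\sum_j j + w\sum_j j(j-1)} = \frac{(\ell-2)w^2}{2(1+\kappa w)} .
\]
Combining this with \eqref{eq:cond}, we obtain
\begin{align*}
p-(a-\eta)\bar M &= \eta-\gamma w + (a-\eta)(1-\bar M)\\
&\ge \eta - \gamma w + \frac{(\gamma+\kappa\eta)^2w^2}{4\eta(1+\kappa w)}
= \frac{\bigl(2\eta-(\gamma-\kappa\eta)w\bigr)^2}{4\eta(1+\kappa w)} \ge 0.
\end{align*}
Finally, \eqref{eq:step} shows that $M_j>p$ for $j<r$, and $x \mapsto \ln(1-p/x)$ is concave for $x>p$. By \eqref{eq:step} and Jensen's inequality,
\[
\E\left[\ln\frac{\pi(U_r)}{\pi(U_0)}\right] \le \sum_{j=0}^{r-1}\E\left[\ln\left(1-\frac{p}{M_j}\right)\right] \le r\ln\left(1-\frac{p}{\bar M}\right) \le r\ln(1-a+\eta).
\]
Hence some outcome satisfies $\pi(U_r) \le \rho$.
\end{proof}

With only two seats, we instead compare three ways of choosing the pair.

\begin{lemma}\label{lem:two}
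For $\lambda = 0.975$ and $a = 0.951$, some non-empty set of at most two candidates leaves uncovered a mass of at most $u \coloneqq \lambda-a = 0.024$.
\end{lemma}
\begin{proof}
Suppose not. Write $\eps$ for the random variable $\eps_J$ with $J \sim \mu$, and let
\[
q = 1-b, \qquad g = q-\beps = 1-a-(1-\lambda)\beps > 0, \qquad s = \max\{1-a,\,u/q\}, \qquad t = s-(1-a).
\]

First, take the top choices of the voters of two independent types drawn from $\pi$. By (F2), the expected $\mu$-mass that is not hit is at most $\E[(1-\eps)^2]$. Some type always stays uncovered, so by (F1) this mass is always at least $b$. Hence
\begin{equation}\label{eq:var}
\E[\eps(1-\eps)] = 1-\beps-\E[(1-\eps)^2] \le g .
\end{equation}
As $\eps \le a$, this gives $0.049\,\beps \le 0.049-0.025\,\beps$, and so $\beps \le \frac23$.

Secondly, fix $J \in \supp(\mu)$ and pair $o_J$ with $o_{J'}$ for $J' \sim \mu$. Each type is missed by $o_{J'}$ with probability at most $q$, so $o_J$ must leave more than $u/q$ uncovered. By Lemma~\ref{lem:fixed}(c), both $1-\eps_J > u/q$ and $1-a+\lambda\eps_J > u/q$. The latter implies $\eps_J \ge t$. In particular, $q = g+\beps \ge g+t$.

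Thirdly, for $z \ge 0$ let $Z = \{J \in \supp(\mu) \mid \eps_J \ge 1-z\}$ and $L(z) = \E[\eps \cdot \mathbf{1}\{1-\eps>z\}]$. We claim that
\begin{equation}\label{eq:tail}
L(z) = \beps \ \text{ for } z \le \frac uq, \qquad\qquad L(z) \ge \frac{ub}{z-u}-g \ \text{ for } z > \frac uq .
\end{equation}
If $Z$ is empty, which is the case for $z \le u/q$, then $L(z) = \beps = q-g$ and \eqref{eq:tail} holds. Otherwise, (F3) gives a candidate that leaves at most $z$ uncovered and hits $\mu$-mass at least $\beps-L(z)$. Pair it with $o_{J'}$, where $J'$ is drawn from $\mu$ conditioned on not being hit. By (F1), we get $u < z\bigl(1-\frac{b}{1-\beps+L(z)}\bigr)$, which rearranges to \eqref{eq:tail}.

We now combine these bounds. Let $z_1 = u+\frac{ub}{g+t} \ge \frac uq$. Using $\eps \ge t \ge 0$ and \eqref{eq:tail},
\begin{align*}
\E[\eps(1-\eps)] &= t(1-\beps) + \int_0^\infty \E[(\eps-t)\cdot\mathbf{1}\{1-\eps>z\}]\,dz\\
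&\ge t(1-\beps) + \int_0^{z_1}\bigl(L(z)-t\bigr)\,dz
\ge t(1-\beps) + u(\beps-t) + ub\ln\frac{q}{g+t}.
\end{align*}
Since $g-u\beps = (1-a)(1-\beps)$, inequality \eqref{eq:var} yields
\[
1-a \ge \left(1-\frac{u}{1-\beps}\right)t + \frac{b}{1-\beps}\,u\ln\frac{q}{g+t} \ge 0.9\left(t+u\ln\frac{q}{g+t}\right).
\]
Here we used $\frac{u}{1-\beps} \le 0.072$ and $\frac{b}{1-\beps} = \lambda-\frac{u}{1-\beps}$. Now $q \ge u/s$ and $g+t \le s$, and the function $s \mapsto s+u\ln(u/s^2)$ is minimized at $s=2u$. Therefore
\[
0.049 = 1-a \ge 0.9\left(2u-(1-a)+u\ln\frac{1}{4u}\right) > 0.9 \cdot 0.055 = 0.0495,
\]
a contradiction.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k=2$, note that $0.975^2<0.951$ and combine Lemmas~\ref{lem:reduce} and~\ref{lem:two}. For $3 \le k \le 8$, we combine Lemmas~\ref{lem:reduce} and~\ref{lem:cover} with $\ell=k$ and the values below. Each row satisfies $\lambda^2<a<\lambda$, condition \eqref{eq:cond}, and $a+\rho \le \lambda$, and thus gives $D_k \le 1+2\lambda$.
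\begin{center}
\begin{tabular}{ccccccc}
\toprule
$k$ & $\lambda$ & $a$ & $\eta$ & left side of \eqref{eq:cond} & right side of \eqref{eq:cond} & $a+\rho$\\
\midrule
3 & 0.745 & 0.63 & 0.053 & $\le 0.0967$ & $\ge 0.0970$ & $\le 0.7444$\\
4 & 0.580 & 0.44 & 0.018 & $\le 0.0687$ & $\ge 0.0690$ & $\le 0.5794$\\
5 & 0.495 & 0.37 & 0.008 & $\le 0.0438$ & $\ge 0.0469$ & $\le 0.4947$\\
6 & 0.440 & 0.32 & 0.005 & $\le 0.0348$ & $\ge 0.0393$ & $\le 0.4374$\\
7 & 0.395 & 0.29 & 0.003 & $\le 0.0244$ & $\ge 0.0296$ & $\le 0.3941$\\
8 & 0.360 & 0.27 & 0.0015 & $\le 0.0165$ & $\ge 0.0178$ & $\le 0.3599$\\
\bottomrule
\end{tabular}
\end{center}

Now let $k \ge 9$ and $\beta = \beta_k$, so that $\beta \le \beta_9 \le \frac14+(\frac34)^9<\frac13$. As $D_k$ is non-increasing, we may replace $k$ by the smallest index at which the sequence takes the value $\beta$. Let $(\ell,x)$ attain the minimum in \eqref{eq:beta}, and let $F(z) = z+(1-z)^\ell\beta_{k-\ell}$. Both $F(0)$ and $F(1)$ exceed $\beta = F(x)$, so $0<x<1$ and $F'(x)=0$. This gives
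\[
\beta = x+\frac{1-x}{\ell}, \qquad \text{and hence} \qquad \ell\beta>1, \qquad \ell \ge 4, \qquad \ell-1 = \frac{1-\beta}{\beta-x}.
\]
Let $z = \max\{x,\beta^2\}$. On $[x,1]$ we have $F'' \le F''(x) = \frac{\ell-1}{1-x}$. If $x<\beta^2$, Taylor's theorem therefore gives
\[
F(z) \le \beta + \frac{1-\beta}{2}\cdot\frac{\beta^2-x}{\beta-x}\cdot\frac{\beta^2-x}{1-x} \le \beta+\frac{1-\beta}{2}\beta^3 ,
\]
and the final bound on $F(z)$ is trivial if $z=x$. We choose
\[
\lambda = \beta+\tfrac52\beta^3, \qquad \Delta = \bigl(2+\tfrac{\beta}{2}\bigr)\beta^3, \qquad a = z+\Delta, \qquad \eta = \frac{\gamma^2}{\ell-2},
\]
where $\gamma = \frac{\lambda-a}{1-a}$. Then $a< F(z)+\Delta \le \lambda<\frac12$. Since $5\beta+\frac{25}{4}\beta^3<2$, we also have $\lambda^2<\beta^2+2\beta^3<a$. With $\sigma = \frac{\lambda}{1+\lambda}$, it follows that $0<\gamma \le \frac{\lambda-\lambda^2}{1-\lambda^2} = \sigma \le \beta<\frac13$.

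We first verify \eqref{eq:cond}, which after dividing by $\gamma^2$ reads
\[
\left(1+\frac{2(\ell-3)}{3(\ell-2)}\gamma\right)^2 \le 2\left(1-\frac\eta a\right).
\]
From $\gamma \le \sigma$, $a>\lambda^2$, and $\lambda>1/\ell$ we get $\frac{\eta}{a} \le \frac{1}{(\ell-2)(1+1/\ell)^2}$. For $\ell=4$, the left side is at most $(\frac{10}{9})^2<1.24$ and the right side is at least $1.36$. For $\ell \ge 5$, the left side is at most $(\frac{11}{9})^2<\frac32$, while $\frac\eta a \le \frac14$. So Lemma~\ref{lem:cover} applies.

Next, we bound the resulting $\rho$. The function $v \mapsto v+\frac32\cdot\frac{\lambda-v}{1-v}$ is decreasing on $[\lambda^2,\lambda]$, since its derivative is at most $1-\frac{3}{2(1-\lambda^2)(1+\lambda)}<0$. Comparing its values at $a$ and $\lambda^2$, we get
\[
\sigma a+(\ell-1)\eta \le \sigma\bigl(a+\tfrac32\gamma\bigr) \le \sigma\bigl(\lambda^2+\tfrac32\sigma\bigr) \le \beta^2\bigl(\beta+2\beta^2+\tfrac32\bigr) \le \beta^2\bigl(2+\tfrac\beta2\bigr) \le \ell\Delta .
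\]
By the AM--GM inequality,
\[
\rho = (1-a+\sigma a)(1-a+\eta)^{\ell-1} \le (1-a+\Delta)^\ell = (1-z)^\ell .
\]
Thus $a+\beta_{k-\ell}\,\rho \le F(z)+\Delta \le \lambda$, and Lemma~\ref{lem:reduce} gives $D_k \le 1+2\lambda = 1+2\beta+5\beta^3$.
\end{proof}

Together with the second part of Theorem~\ref{thm:peters}, the case $k=5$ gives the following.

\begin{corollary}
Every instance has a Condorcet winning set of size at most five whose distortion is at most $1.99$.
\end{corollary}

Although the proof uses a fixed point, the committees of Theorem~\ref{thm:main} can be found in polynomial time for each fixed $k$. Indeed, $d(i,W)$ is the distance from $i$ to her favorite member of $W$. So whether $\dist(W) \le D$ can be decided with one linear program for each $o \in C$, and we can try all committees of size at most $k$.

\paragraph{Comparison with \citet{Pet26} and \citet{SS26}.}
The bound of Peters applies to every $\alpha$-undominated committee. Our gain comes from choosing the committee more carefully, and we make no new claim about arbitrary undominated committees. \citeauthor{SS26} bound the expected cost of a lottery over two candidates, which is at least the cost of the committee formed by its support. Our bound of $2.95$ improves on the consequence of their theorem for committees, but says nothing about lotteries. The case $k=2$ is also where our bound is furthest from the barrier $1+2\beta_k$, and we leave open whether $D_k \le 1+2\beta_k$ holds for all $k$.

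\end{document}
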